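# Complexity of the short-step interior-point method: a proof by function values

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of Glineur's iteration bound for the short-step interior-point method with full Newton steps. Consider a linear objective, a $(\kappa,\nu)$-self-concordant barrier and a starting point whose Newton decrement for the barrier parameter $\mu_0$ is at most $1/(6\kappa)$. Accuracy $\epsilon$ is then reached within $\lceil(1.03+7.15\kappa\sqrt\nu)\log(1.24\mu_0\nu/\epsilon)\rceil$ iterations, or at the start if this number is negative. The factor $\nu$ in the logarithm corrects a factor $\kappa\sqrt\nu$ in the original statement, which is false as printed. The proof uses self-concordancy only along lines. It does not compare Hessian matrices at different points, and it uses neither quadratic convergence nor the existence of the central path.

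**Keywords.** convex optimization, self-concordant functions, interior-point methods, Newton's method.

## 1 Introduction

### 1.1 Convex optimization

Let $C\subseteq\mathbb R^n$ be a closed convex set with nonempty interior. We are interested in the problem

$$p^*=\inf_{x\in C}\ c^Tx . \tag{CL}$$

A barrier $F$ for $C$ lets us replace it by the minimization of

$$F_\mu(x)=\frac{c^Tx}{\mu}+F(x)$$

for decreasing values of $\mu>0$. The minimizers of these functions form the *central path*. The *short-step method* follows this path by alternating a small reduction of $\mu$ with a single Newton step on $F_\mu$.

### 1.2 Known analyses

Nesterov and Nemirovski [9] proved that such methods have polynomial iteration bounds when $F$ is self-concordant. Glineur [6, Theorem 2.5] tuned the parameters and obtained a bound with leading factor $1.03+7.15\kappa\sqrt\nu$.

His proof, like the expositions in [2, 3, 8], monitors the Newton decrement, which is the local norm of the Newton step. The effect of reducing $\mu$ on this quantity is easy to bound. The remaining work, which [6] quotes from the literature, has four parts.

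a. A theorem on symmetric trilinear forms extends the assumed bound on $\nabla^3F(x)[h,h,h]$ to mixed directions.

b. The extended bound is integrated into matrix inequalities between Hessians at nearby points. (Renegar [10] adopts these inequalities as his definition, which moves the first two parts into an equivalence proof.)

c. These inequalities yield the quadratic convergence of the decrement.

d. The final accuracy is found by showing that the central point exists, bounding its objective value and bounding its distance to the iterate.

One can also monitor the *gap* $F_\mu(x)-\inf F_\mu$. This is the classical way to count the inner iterations of barrier methods [4, 9]. The closest precedent for our approach is the analysis of Boyd and Vandenberghe [1, §9.6 and §11.5]. It relies largely on restrictions to lines, but it recenters with several Newton steps and a line search after each reduction of $\mu$, and its constants are much larger. A contraction of the gap under *damped* Newton steps appears in [5, Theorem 3].

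### 1.3 Aim and outline

We show that the gap alone suffices to analyze the method of [6], with its single full Newton step and its constants. Parts a–d are then unnecessary. After scaling to $\kappa=1$, the proof consists of two observations:

- ⋄ if the gap is at most $0.02$, it is at most $0.06$ after $\mu$ is reduced;
- ⋄ if the gap is at most $0.06$, it is at most $0.02$ after the Newton step.

Each comes from a convexity inequality for three collinear points, and so does the accuracy estimate. The tools, namely the lemmas of Section 2.3 and the concavity of $e^{-F/\nu}$, are classical [8, 9] and are proved again here. Our contribution is their use in Theorems 3.1 and 3.2, which we have not found elsewhere.

Section 2 sets up the method and the tools. Section 3 proves the iteration bound and explains, in Note 3.2, the correction that the statement in [6] requires. Section 4 contains some closing comments.

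## 2 Self-concordancy

### 2.1 Definitions

We use the conventions of [6].

**Definition 2.1** *A* barrier function *for $C$ is a three times continuously differentiable function $F:\operatorname{int}C\to\mathbb R$ that has a positive definite Hessian and tends to $+\infty$ at every boundary point of $C$. It is* $(\kappa,\nu)$-self-concordant*, where $\kappa,\nu>0$, if for all $x\in\operatorname{int}C$ and $h\in\mathbb R^n$*

$$\nabla^3F(x)[h,h,h]\le2\kappa\left(\nabla^2F(x)[h,h]\right)^{3/2}, \tag{2.1}$$

$$\nabla F(x)^T(\nabla^2F(x))^{-1}\nabla F(x)\le\nu . \tag{2.2}$$

Let $\phi(t)=F(x+th)$, with $h\neq0$, be the restriction of $F$ to a line. Applying (2.1) to $\pm h$, and combining (2.2) with the Cauchy–Schwarz inequality, we get respectively

$$|\phi'''|\le2\kappa(\phi'')^{3/2}\qquad\text{and}\qquad(\phi')^2\le\nu\phi'' . \tag{2.3}$$

### 2.2 Short-step method

Write $\|h\|_x^2=\nabla^2F(x)[h,h]$. The Newton step, the decrement and the gap at $x\in\operatorname{int}C$ are

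$$n_\mu(x)=-(\nabla^2F(x))^{-1}\nabla F_\mu(x),\qquad\delta(x,\mu)=\|n_\mu(x)\|_x,\qquad\Delta(x,\mu)=F_\mu(x)-\inf F_\mu .$$

Given $x_0\in\operatorname{int}C$, $\mu_0>0$ and $0<\theta<1$, the method computes

$$\mu_{k+1}=(1-\theta)\mu_k,\qquad x_{k+1}=x_k+n_{\mu_{k+1}}(x_k). \tag{2.4}$$

**Note 2.1** Replacing $(F,\mu)$ by $(\lambda F,\mu/\lambda)$ with $\lambda>0$ multiplies $F_\mu$ by $\lambda$, so the iterates $x_k$ do not change. The triple $(\kappa,\nu,\delta)$ becomes $(\kappa/\sqrt\lambda,\lambda\nu,\sqrt\lambda\,\delta)$. Hence $\kappa\sqrt\nu$, $\kappa\delta$ and $\mu\nu$ are invariant, and the choice $\lambda=\kappa^2$ brings us to the case $\kappa=1$.

### 2.3 Two classical lemmas

Let $\omega(t)=t-\log(1+t)$ for $t>-1$. The first lemma bounds a function on both sides using its derivatives at one point (see [8, §4.1]). It applies in particular to $F_\mu$ when $\kappa=1$.

**Lemma 2.1** *Let $f$ be a barrier function for $C$ satisfying (2.1) with $\kappa=1$. Let $x\in\operatorname{int}C$, $d\in\mathbb R^n$ and $r=(\nabla^2f(x)[d,d])^{1/2}$. If $x+d\in\operatorname{int}C$, then*

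$$\nabla f(x+d)[d]\ge\nabla f(x)[d]+\frac{r^2}{1+r}, \tag{2.5}$$

$$f(x+d)\ge f(x)+\nabla f(x)[d]+\omega(r). \tag{2.6}$$

*If $r<1$, then $x+d\in\operatorname{int}C$ and*

$$f(x+d)\le f(x)+\nabla f(x)[d]+\omega(-r). \tag{2.7}$$

*Proof.* Assume $d\ne0$ and let $\phi(t)=f(x+td)$. The function $(\phi'')^{-1/2}$ equals $1/r$ at $0$, and its derivative lies in $[-1,1]$ by the first inequality in (2.3). For $t\ge0$ in the domain of $\phi$, this gives

$$\frac{r^2}{(1+tr)^2}\le\phi''(t)\le\frac{r^2}{(1-tr)^2},$$

where the upper bound requires $tr<1$. If $r<1$, then $\phi$ is bounded on the part of $[0,1]$ where it is defined, so the segment $[x,x+d]$ cannot meet the boundary of $C$. Integrating once gives (2.5), and integrating twice gives (2.6) and (2.7). □

**Lemma 2.2** ([9]) *A $(1,\nu)$-self-concordant barrier has $\nu\ge1$.*

*Proof.* Let $\phi$ be its restriction to a line and let $\psi=\phi'/\sqrt{\phi''}$. By (2.3), $\psi$ is bounded and $\psi'\ge\sqrt{\phi''}-|\phi'|\ge(\nu^{-1/2}-1)|\phi'|$. If $\nu<1$, integration shows that $\phi$ is bounded. This is impossible, since $\phi$ either tends to $+\infty$ at an endpoint or is strictly convex on all of $\mathbb R$. □

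## 3 Complexity

### 3.1 Reducing the barrier parameter

Let $G=e^{-F/\nu}$. Its second derivative along a line is $G\cdot((\phi')^2-\nu\phi'')/\nu^2$, which is nonpositive by (2.3). Thus (2.2) implies that $G$ is concave. This alone controls the growth of the gap.

**Theorem 3.1** *Let $F$ be a barrier function satisfying (2.2). For $x\in\operatorname{int}C$, $\mu>0$, $0<\alpha<1$ and $\mu^+=\mu/(1+\alpha)$, we have*

$$\Delta(x,\mu^+)\le2\Delta(x,\mu)-\nu\log(1-\alpha^2).$$

*Proof.* Take any $y\in\operatorname{int}C$ and let $z=\frac{1-\alpha}2x+\frac{1+\alpha}2y$. Concavity and the arithmetic-geometric mean inequality give

$$G(z)\ge\tfrac{1-\alpha}2G(x)+\tfrac{1+\alpha}2G(y)\ge\sqrt{(1-\alpha^2)G(x)G(y)},$$

that is, $2F(z)\le F(x)+F(y)-\nu\log(1-\alpha^2)$. We also have $2c^T(x-z)/\mu=c^T(x-y)/\mu^+$. Therefore

$$2\Delta(x,\mu)\ge2F_\mu(x)-2F_\mu(z)\ge F_{\mu^+}(x)-F_{\mu^+}(y)+\nu\log(1-\alpha^2),$$

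and it remains to take the supremum over $y$. □

### 3.2 Taking a Newton step

We will use the values

$$\omega(\tfrac14)=0.02685\ldots,\qquad\omega(\tfrac23)=0.15584\ldots,\qquad\omega(-\tfrac14)=0.03768\ldots,$$

$$\omega(-0.34)=0.07551\ldots,\qquad\omega(-0.39)=0.10429\ldots$$

and two comparisons of $\omega$ with quadratics:

$$\omega(t)-\tfrac13t^2\ge0.006\quad\text{for }\tfrac14\le t\le\tfrac23, \tag{3.1}$$

$$\omega(-t)-\tfrac23t^2\le0.003\quad\text{for }0\le t\le0.39. \tag{3.2}$$

The left-hand sides have derivatives $\frac{t(1-2t)}{3(1+t)}$ and $\frac{t(4t-1)}{3(1-t)}$. The first thus rises and then falls, while the second falls and then rises. So both inequalities follow from the values at the endpoints.

**Theorem 3.2** *Let $F$ be a barrier function satisfying (2.1) with $\kappa=1$. If $x\in\operatorname{int}C$ and $\Delta(x,\mu)\le0.06$, then $x^+=x+n_\mu(x)$ lies in $\operatorname{int}C$ and $\Delta(x^+,\mu)\le0.02$.*

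*Proof.* Let $f(y)=F_\mu(x+y)-F_\mu(x)$, so that $f(0)=0$ and $f\ge-0.06$. Inner products and norms will be those defined by $\nabla^2f(0)$. With $h=n_\mu(x)$ and $\delta=\|h\|$, we have $\nabla f(0)[y]=-\langle h,y\rangle$. We may assume $\delta>0$, since otherwise $x^+=x$ minimizes $F_\mu$.

Inequality (2.7) with $d=h/(4\delta)$ gives $-0.06\le-\delta/4+\omega(-\frac14)$, whence $\delta<\frac12$. Lemma 2.1 with $d=h$ now shows that $x^+\in\operatorname{int}C$ and

$$f(h)\le\omega(-\delta)-\delta^2. \tag{3.3}$$

The right-hand side decreases on $[0,\frac12]$ and is below $-0.04$ at $\delta=0.34$. This proves the theorem when $\delta\ge0.34$.

When $\delta<0.34$, we show that the step divides the gap by at least three. More precisely, we claim that

$$3f(h)\le2f(y)\quad\text{for all }y\text{ in the domain of }f, \tag{3.4}$$

which gives $f(h)-f(y)\le-f(y)/3\le0.02$, as required.

The proof of (3.4) does not use the bound $f\ge-0.06$. Multiplying $f$ by $(0.34/\delta)^2>1$ preserves (2.1) with $\kappa=1$, changes neither $h$ nor the claim, and multiplies the norm by $0.34/\delta$. We may therefore assume that $\delta=0.34$.

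Let $r=\|y\|$. By (2.5), $\nabla f(y)[y]\ge r\left(\frac r{1+r}-0.34\right)$, which is positive for $r\ge\frac23$. Beyond that radius $f$ increases along rays from the origin, so it suffices to treat $r\le\frac23$. Since $f(h)<-0.04$, we may also assume $f(y)<-0.06$. Then (2.6) gives

$$0.34\,r\ge\langle h,y\rangle>\omega(r)+0.06 .$$

The function $0.34t-\omega(t)$ increases on $[0,\frac14]$ and is below $0.06$ at $t=\frac14$. Hence $r>\frac14$, and (3.1) applies to $r$.

Now define $w$ by $3h=2w+y$. Since $\langle h,y\rangle>\frac13r^2+0.066$, we have

$$4\|w\|^2=9\delta^2-6\langle h,y\rangle+r^2<1.0404-0.396-r^2<0.6 .$$

Thus $\|w\|<0.39$, and $w$ is in the domain of $f$. Combining (2.7) with (3.2), and (2.6) with (3.1), we obtain

$$f(w)\le-\langle h,w\rangle+\tfrac23\|w\|^2+0.003,\qquad f(y)\ge-\langle h,y\rangle+\tfrac13\|y\|^2+0.006 .$$

Convexity gives $3f(h)\le2f(w)+f(y)$, and so

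$$3f(h)-2f(y)\le2f(w)-f(y)\le-\langle h,2w-y\rangle+\tfrac13\langle2w+y,2w-y\rangle=0 .\qquad\square$$

### 3.3 Iteration bound

To stop the method, we must convert a small gap into a small error in the objective. The concavity of $G$ does this directly.

**Lemma 3.1** *Let $F$ be a barrier function satisfying (2.2). For $x\in\operatorname{int}C$ and $\mu>0$,*

$$c^Tx-p^*\le4\mu\left(\Delta(x,\mu)+\nu\log\tfrac43\right).$$

*Proof.* Take $y\in\operatorname{int}C$ and let $z=\frac34x+\frac14y$. Since $G$ is concave and positive, $G(z)\ge\frac34G(x)$, that is, $F(z)\le F(x)+\nu\log\frac43$. Hence

$$\Delta(x,\mu)\ge F_\mu(x)-F_\mu(z)\ge\frac{c^T(x-y)}{4\mu}-\nu\log\tfrac43 .$$

The result follows because $\operatorname{int}C$ is dense in $C$. □

We can now prove the main result.

**Theorem 3.3** *Let $F$ be a $(\kappa,\nu)$-self-concordant barrier for $C$, let $x_0\in\operatorname{int}C$ and $\mu_0>0$, and suppose that*

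$$\delta(x_0,\mu_0)\le\frac1{6\kappa}\qquad\text{and}\qquad0<\theta\le\frac1{1+7.15\kappa\sqrt\nu}.$$

*Then all iterates of (2.4) lie in $\operatorname{int}C$. For any $\epsilon>0$, they satisfy $c^Tx_k-p^*\le\epsilon$ whenever $k\ge0$ and*

$$k\ge\left(\frac1\theta-\frac12\right)\log\frac{1.24\mu_0\nu}\epsilon .$$

*In particular, with the choices $\delta(x_0,\mu_0)<1/(13.42\kappa)$ and $\theta=1/(1.53+7.15\kappa\sqrt\nu)$ of [6], problem (CL) is solved to accuracy $\epsilon$ within*

$$\left\lceil(1.03+7.15\kappa\sqrt\nu)\log\frac{1.29\mu_0\nu}\epsilon\right\rceil \tag{3.5}$$

*iterations, where a negative count is read as zero.*

*Proof.* By Note 2.1 we may take $\kappa=1$, and then $\nu\ge1$ by Lemma 2.2. We show by induction that $x_k\in\operatorname{int}C$ and $\Delta(x_k,\mu_k)\le0.02$. For $k=0$, (2.6) and the Cauchy–Schwarz inequality give

$$\Delta(x_0,\mu_0)\le\max_{r\ge0}\left(\tfrac r6-\omega(r)\right)=\log\tfrac65-\tfrac16<0.02 .$$

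For the inductive step, let $\alpha=\theta/(1-\theta)$, so that $\mu_{k+1}=\mu_k/(1+\alpha)$. We have $\alpha^{-2}\ge7.15^2\nu\ge1+50\nu$, and hence

$$-\nu\log(1-\alpha^2)\le\frac\nu{\alpha^{-2}-1}\le0.02 .$$

Theorem 3.1 gives $\Delta(x_k,\mu_{k+1})\le0.06$, and Theorem 3.2 completes the induction.

Lemma 3.1 now yields

$$c^Tx_k-p^*\le(0.08+1.16\nu)\mu_k\le1.24\,\nu\mu_0(1-\theta)^k .$$

The bound on $k$ follows from

$$-\log(1-\theta)=\sum_{j\ge1}\frac{\theta^j}j\ge\sum_{j\ge1}\frac{\theta^j}{2^{j-1}}=\left(\frac1\theta-\frac12\right)^{-1}.\qquad\square$$

**Note 3.1** Claim (3.4) is needed only to reach the constants of [6]. As in the case $k=0$ above, (2.6) gives $\Delta\le\omega(-\delta)$ when $\delta<1$. Combining this with (3.3), separately for $\delta\le\frac14$ and $\frac14<\delta<\frac12$, shows that a Newton step takes any gap of at most $\omega(-\frac14)$ to one of at most $2\omega(-\frac14)-\frac1{16}<0.013$. The same induction then works with $10$ in place of $7.15$, starting from $\delta(x_0,\mu_0)\le1/(7\kappa)$.

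**Note 3.2** Theorem 2.5 of [6] is printed with $\mu_0\kappa\sqrt\nu$ where (3.5) has $\mu_0\nu$. That factor comes from the accuracy estimate (2.9) of [6], which is stated there without proof, and it is incorrect in general.

For a counterexample, take $C=\mathbb R^n_+$ with $n\ge2$, $F(x)=-\sum_i\log x_i$, $c=x_0=(1,\dots,1)^T$ and $\mu_0=1$. Then $\kappa=1$, $\nu=n$ and $\delta(x_0,\mu_0)=0$. For $\epsilon=1.29\sqrt n$ the printed formula allows no iteration, although $c^Tx_0-p^*=n>\epsilon$. More generally, the scaling of Note 2.1 can make the printed count vanish for any problem and any $\epsilon$ without altering the iterates. The count (3.5) is invariant under this scaling.

Theorem 3.3 does give the printed count in two situations:

- ⋄ It holds for every $\epsilon$ when $\nu\le\kappa\sqrt\nu$. This is the case whenever the barrier is scaled so that $\nu=1$.
- ⋄ It holds for any fixed barrier and $\mu_0$ once $\epsilon$ is small enough. Indeed, the largest admissible $\theta$ gives the smaller leading factor $0.5+7.15\kappa\sqrt\nu$.

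## 4 Concluding remarks

As in [6], the two self-concordancy conditions have separate roles: (2.2) governs the reduction of $\mu$, and (2.1) governs the Newton step. The simplification comes from the proximity measure. The decrement at a new iterate is defined by the Hessian there, and this is what leads the usual proof to compare Hessians. The gap involves no norm, so each Newton step can be analyzed entirely in the inner product of its starting point.

Our argument gives only a fixed reduction of the gap, which is all that path-following needs, and it does not recover the quadratic convergence of Newton's method. We also make no claim that $7.15$ is the best constant. Hildebrand [7] obtains longer steps from an exact worst-case analysis of the decrement, using optimal control and the numerical solution of differential equations.

## References

[1] S. Boyd and L. Vandenberghe, *Convex optimization*, Cambridge University Press, 2004.

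[2] S. Bubeck, *Convex optimization: algorithms and complexity*, Foundations and Trends in Machine Learning **8** (2015), no. 3–4; arXiv:1405.4980.

[3] S. Chewi, *Lectures on optimization*, arXiv:2605.07006, 2026.

[4] D. den Hertog, C. Roos, and T. Terlaky, *On the classical logarithmic barrier function method for a class of smooth convex programming problems*, Journal of Optimization Theory and Applications **73** (1992), no. 1, 1–25.

[5] P. Dvurechensky and Yu. Nesterov, *Improved global performance guarantees of second-order methods in convex minimization*, arXiv:2408.11022, 2024.

[6] F. Glineur, *Self-concordant functions in structured convex optimization*, Image Technical Report 0007, Faculté Polytechnique de Mons, October 2000.

[7] R. Hildebrand, *Optimal step length for the Newton method near the minimum of a self-concordant function*, arXiv:2003.08650, 2020.

[8] Yu. Nesterov, *Introductory lectures on convex optimization: a basic course*, Kluwer Academic Publishers, 2004.

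[9] Yu. Nesterov and A. Nemirovski, *Interior-point polynomial algorithms in convex programming*, SIAM, Philadelphia, 1994.

[10] J. Renegar, *A mathematical view of interior-point methods in convex optimization*, MPS/SIAM Series on Optimization, SIAM, Philadelphia, 2001.
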